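\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered,noend,algo2e]{algorithm2e}
\usepackage{enumitem}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\op}{o_{\P}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\Db}{\overline{\Delta}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Batched Dynamic Pricing: The Cost of Each Unknown Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A seller who posts prices to $T$ buyers, whose values are drawn from an unknown set of $K$ points, can achieve the distribution-free regret of a $K$-armed bandit up to logarithmic factors. We ask whether this equivalence survives when sales are observed in a fixed number $M$ of batches, and we determine the minimax regret exponent for all $K,M\ge2$.
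\begin{enumerate}
\item For $K\ge3$, we prove that every seller has regret $\Omega\big(T^{1/(2-d)}\big)$, where $d$ is the largest value of $\prod_{i=1}^{K-2}2/(2^{n_i}+1)$ over nonnegative integers $n_i$ summing to $M-1$. This is polynomially worse than the rate $T^{1/(2-2^{1-M})}$ of batched bandits, and the exponent increases strictly with each new valuation until $K=M+1$.
\item We give an algorithm that matches this bound up to a factor $\log^2T$, with no assumption on the probabilities of the valuations or on their spacing. For $K=2$ it attains the bandit rate, which is optimal.
\item For $4\le K\le M$, we prove that fixing the batch sizes in advance costs a further polynomial factor. No such gap exists for finite-armed bandits.
\end{enumerate}
\end{abstract}

\section{Introduction}
\label{s:intro}
In dynamic pricing, a seller offers a price in $[0,1]$ to each of $T$ buyers and learns only whether the offer was accepted. \citet{ccp} studied the case in which the buyers' private values are drawn i.i.d.\ from a distribution on $K$ unknown points, called valuations. If these points were known, the problem would be a $K$-armed bandit. They proved a distribution-free lower bound of order $\sqrt{KT}$ on the regret, and an upper bound that matches it up to logarithmic factors and an additive term, later removed by \citet{bcmg}. Hence, in the worst case, having to find the valuations costs almost nothing.

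These algorithms find the valuations by noisy binary search, and they consult the sales record a number of times that grows with $T$. Many sellers cannot react so often. For example, a publisher may load a schedule of reserve prices and revise it only when a periodic report arrives. For bandits, the effect of this restriction is well understood. With $M$ batches of feedback and any fixed number of arms, the minimax regret is of order $T^{1/(2-2^{1-M})}$ up to logarithmic factors \citep{prcs,ghrz}. It is natural to try to strengthen the distribution-free result of \citep{ccp} accordingly, by matching the bandit regret with the same number of batches.

In this paper we show that this is possible for two valuations and impossible for three or more, and we find the best rate that is possible. Let $f(n)=2/(2^n+1)$. For integers $k\ge1$ and $m\ge0$, define
\begin{equation}
\label{eq:d}
d_0(m)=2^{-m},\qquad
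d_k(m)=\max\Big\{f(n_1)\cdots f(n_k)\ :\ n_i\in\{0,1,2,\dots\},\ \ n_1+\dots+n_k=m\Big\}~.
\end{equation}
We prove that, for fixed $K,M\ge2$, the minimax regret with at most $K$ valuations and $M$ batches is of order $T^{\alpha(K,M)}$ up to a factor $\log^2T$, where
\begin{equation}
\label{eq:alpha}
\alpha(K,M)=\frac{1}{2-d_{K-2}(M-1)}~.
\end{equation}
Table~\ref{t:exp} lists the first values. For fixed $K$ and growing $M$ we have $\alpha(K,M)-\frac12\sim2^{K-M-3}$. In this sense, each additional valuation cancels the benefit of one batch.

\begin{table}[t]
\centering
\begin{tabular}{ccccccc}
\toprule
 & known valuations & $K=2$ & $K=3$ & $K=4$ & $K=5$ & $K\ge6$\\
\midrule
$M=2$ & $2/3$ & $2/3$ & $3/4$ & $3/4$ & $3/4$ & $3/4$\\
$M=3$ & $4/7$ & $4/7$ & $5/8$ & $9/14$ & $9/14$ & $9/14$\\
$M=4$ & $8/15$ & $8/15$ & $9/16$ & $15/26$ & $27/46$ & $27/46$\\
$M=5$ & $16/31$ & $16/31$ & $17/32$ & $25/46$ & $45/82$ & $81/146$\\
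\bottomrule
\end{tabular}
\caption{\label{t:exp}Exponent of $T$ in the minimax regret, for fixed $K\ge2$ and $M$.}
\end{table}

The lower bound starts from an idea in \citep[Theorem~2]{ccp}, which is to hide a rare valuation just below a frequent one. To see why this hurts a batched seller, take $K=M=3$. A seller aiming at regret $S$ can afford about $S$ offers in the first batch. Since the position of the frequent valuation is unknown, an interval of length $a$ just below it receives about $Sa$ of these offers. The demand on that interval is then known only up to $h=(Sa)^{-1/2}$, and so the seller can risk only $S/h$ offers there in the second batch. For $a=S^{-3/5}$ this number is $a^{-2}$, the threshold for noticing a valuation of probability $a$. The last batch therefore loses about $a$ per round, and $Ta=S$ gives $S=T^{5/8}$. Moreover, on entering the last batch the seller faces a rescaled copy of the original problem, with the rare valuation in the role of the frequent one. If more valuations are available, the construction can be repeated. In~\eqref{eq:d}, $n_i$ is the number of batches for which the $i$-th rare valuation delays the seller.

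Our upper bound shows that no other arrangement of valuations is worse. The algorithm keeps all demand curves that are compatible with the data. It offers a price more often when all of these curves agree that the price is nearly optimal, and when all of them agree that it is close to a valuation. The resulting batch sizes depend on the data, and we prove that this is necessary when $4\le K\le M$.

\section{Further related works}
\label{s:related}
Regret in posted price auctions was first analyzed by \citet{kl}. Besides \citep{ccp,bcmg}, demand curves with jumps are treated by \citet{dbk}. None of these works limits the number of batches. \citet{csw} limit the number of price changes, which is a different constraint: our seller may use many prices in a batch, but must choose all of them before it starts.

The batched minimax rate for two arms is due to \citet{prcs}. \citet{ghrz} extend it to many arms and show that data-dependent batch sizes do not improve the exponent. We use their principle that the accuracy reached after one batch limits what can be risked in the next. Our lower bound for $K=2$ is an adaptation of these results.

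The closest work on a continuum of actions is that of \citet{fhw} on batched Lipschitz bandits; see also \citet{lh}. In our hard instances the $\e$-optimal prices lie in at most $K$ intervals of length $\co(\e)$, which corresponds to zooming dimension zero. In that case the lower bound of \citep{fhw} has the finite-armed exponent, while their algorithm on the line uses a schedule with ratio $2/3$. This is the ratio $f(1)$ in~\eqref{eq:d}. Their upper bound does not apply here, because the revenue is discontinuous. We are not aware of an earlier lower bound for our problem that exceeds the finite-armed rate.

Finally, two ingredients of our algorithm are classical. Concentrating later samples near an estimated jump is the basis of multistage change-point estimation \citep{lbm}, and sampling in inverse proportion to an estimated gap goes back to \citet{al}.

\section{Preliminaries and definitions}
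\label{s:prelim}
An \emph{instance} $\nu$ is a distribution on finitely many points of $[0,1]$, its valuations. The buyers' values $V_1,\dots,V_T$ are i.i.d.\ with law $\nu$. The demand curve is $D_\nu(x)=\P(V_1\ge x)$, the optimal revenue is $r_\nu=\max_xxD_\nu(x)$, and the \emph{loss} of a price $x$ is $r_\nu-xD_\nu(x)$. An \emph{$M$-batch seller} follows this protocol, with $\tau_0=0$ and $\tau_M=T$. For each $j\in\{1,\dots,M\}$
\begin{enumerate}[topsep=2pt,parsep=0pt,itemsep=0pt]
\item using past feedback and internal randomization, the seller picks $\tau_j\in\{\tau_{j-1},\dots,T\}$ and prices $X_t\in[0,1]$ for all rounds $\tau_{j-1}<t\le\tau_j$;
\item the seller then observes, for each of these rounds, whether $V_t\ge X_t$.
\end{enumerate}
The seller is \emph{static} if $\tau_1,\dots,\tau_M$ are deterministic. The regret $R_T$ is the expected sum of the losses of $X_1,\dots,X_T$. The seller knows $T$, $M$, and an upper bound $K$ on the number of valuations. Throughout, $K$ and $M$ are fixed. The constants hidden in $\co$, $\Omega$, $\lesssim$, and $\gtrsim$ depend on them and on nothing else.

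We will use the following properties of the numbers in~\eqref{eq:d}.
\begin{lemma}
\label{lem:d}
For all $k,m\ge0$ we have $d_k(m)\le(2/3)^m$ and $d_k(m+1)\ge d_k(m)/2$. If $k<m$, then $d_k(m)<d_{k+1}(m)$. If $k\ge m$, then $d_k(m)=(2/3)^m$. In any maximizer of~\eqref{eq:d}, the $n_i$ differ by at most one.
\end{lemma}
\begin{proof}
We have $f(0)=1$, and the ratio $f(n+1)/f(n)=(2^n+1)/(2^{n+1}+1)$ decreases strictly from $2/3$ towards $1/2$. This gives the first two inequalities, and $d_0(m)<d_1(m)$ for $m\ge1$. It also shows that moving one unit from $n_i$ to $n_l$ strictly increases the product whenever $n_l\le n_i-2$. The remaining claims follow.
\end{proof}

\section{Lower bounds}
\label{s:lower}
In this section we prove our main result, and then a stronger bound for static sellers.
\begin{theorem}
\label{th:lower}
For all $K,M\ge2$ there is a constant $c>0$ such that, for all large $T$, every $M$-batch seller has regret $R_T\ge c\,T^{\alpha(K,M)}$ on some instance with at most $K$ valuations.
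\end{theorem}
We argue by contradiction. Let $S=T^\alpha$ for a fixed $\alpha\in(0,1]$, and make the following hypothesis.
\begin{quote}
(H) Along an infinite sequence of horizons, there are $M$-batch sellers whose regret is $o(S)$ uniformly over the instances with at most $K$ valuations.
\end{quote}
All limits are taken along this sequence, and $Y=\op(y)$ means that $Y/y\to0$ in probability. By Markov's inequality, (H) implies that the sum of the losses is $\op(S)$ against any random instance with at most $K$ valuations drawn before the game. We write $N_j(I)$ for the number of rounds in the first $j$ batches whose price belongs to $I$.

\begin{lemma}
\label{lem:couple}
Let $0\le j<M$ and $h\in(0,1]$. Let $\nu,\nu'$ be random instances and $I$ a random interval, all drawn before the game. Assume that $D_\nu=D_{\nu'}$ outside $I$, and that on $I$ we have $D_\nu=\frac12$ and $D_{\nu'}$ constant and equal to $\frac12\pm\frac h4$. If $N_j(I)=\op(h^{-2})$ against $\nu$, then the games against $\nu$ and $\nu'$ can be coupled so that, with probability $1-o(1)$, their first $j+1$ batches have the same sizes and prices.
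\end{lemma}
\begin{proof}
Pick integers $n=o(h^{-2})$ with $\P(N_j(I)>n)\to0$. Let the two games share the seller's randomization and the randomness used to answer prices outside $I$. In each game, answer the successive prices in $I$ by reading from an i.i.d.\ Bernoulli sequence with the appropriate mean. By Pinsker's inequality, the two sequences can be coupled so that their first $n$ entries agree with probability $1-\co(h\sqrt n)=1-o(1)$. If they agree and $N_j(I)\le n$ in the first game, then the games coincide until the end of batch $j$. The seller then makes the same choices for batch $j+1$.
\end{proof}

We now define the hard instances. Let $k\le K-2$, and take scales $a_0=1$ and $0<a_i\le a_{i-1}/2$ for $i\in\{1,\dots,k\}$. Set $x_{-1}=1$ and, for $i=0,\dots,k$ in turn, draw $x_i$ uniformly from
\[
I_i=\big(x_{i-1}-a_i/16,\ x_{i-1}\big]~.
\]
All these points are at least $7/8$. Let $\nu_i$ be the instance with the $i+2$ valuations $0,x_i,\dots,x_0$ and with demand
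\[
D_{\nu_i}(x)=
\begin{cases}
1/2 & \text{if } 0<x\le x_i,\\
1/2-a_l/4 & \text{if } x_l<x\le x_{l-1} \text{ for some } l\in\{1,\dots,i\},\\
0 & \text{if } x>x_0.
\end{cases}
\]
Thus $\nu_i$ is obtained from $\nu_{i-1}$ by moving probability $a_i/4$ from $x_{i-1}$ to $x_i$, which changes the demand only inside $I_i$.

We bound the losses in $\nu_i$ by comparison with the price $x_i$. A price $x\le x_i$ loses at least $(x_i-x)/2$, and a price above $x_0$ loses at least $7/16$. Since $x_{l-1}-x_i\le a_l/8$, a price in $(x_l,x_{l-1}]$ loses at least $\frac7{32}a_l-\frac1{16}a_l\ge a_l/8$. Hence
\begin{equation}
\label{eq:loss}
\text{in $\nu_i$, every price outside $(x_i-a_i/64,\,x_i]$ loses at least $a_i/128$.}
\end{equation}

The next two lemmas describe the two obstacles met by the seller. The first says that, as long as the position of $x_i$ is unknown, the next batch must be short and few of its offers can fall just below $x_i$.
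\begin{lemma}
\label{lem:loc}
Assume (H), and let $0\le i\le k$ and $0\le j<M$. Suppose that either $i=j=0$, or $i\ge1$ and $N_j(I_i)=\op(a_i^{-2})$ against $\nu_{i-1}$. Then, against $\nu_i$,
\begin{enumerate}[topsep=2pt,parsep=0pt,itemsep=0pt]
\item $\tau_{j+1}=\op(S/a_i)$;
\item if $i<k$ and $\tau_{j+1}=\op(y)$ for a deterministic $y$, then $N_{j+1}(I_{i+1})=\op(y\,a_{i+1}/a_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider an auxiliary game against $\nu_{i-1}$, or against any fixed instance if $i=0$. It can be coupled with the game against $\nu_i$ so that the first $j+1$ batches have the same sizes and prices with probability $1-o(1)$. For $i=j=0$ this is immediate. Otherwise it follows from Lemma~\ref{lem:couple} with $I=(x_i,x_{i-1}]\subseteq I_i$ and $h=a_i$. So it suffices to prove both claims in the auxiliary game.

Conditionally on that game and on $x_0,\dots,x_{i-1}$, the point $x_i$ is uniform in $I_i$. Each price therefore lies in $(x_i-a_i/64,x_i]$ with conditional probability at most $1/4$. With conditional probability at least $1/2$, at least half of the first $\tau_{j+1}$ prices lie outside this interval. By~\eqref{eq:loss} and the coupling, for every $\e>0$,
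\[
\tfrac12\,\P\big(\tau_{j+1}\ge\e S/a_i\big)\le\P\big(\text{the sum of the losses against $\nu_i$ is at least }\e S/256\big)+o(1)=o(1)~.
\]
Similarly, each price lies in $I_{i+1}$ with conditional probability at most $a_{i+1}/a_i$. The conditional expectation of $N_{j+1}(I_{i+1})$ is thus at most $\tau_{j+1}a_{i+1}/a_i$, and the second claim follows from Markov's inequality.
\end{proof}

The second obstacle remains even after $x_{i-1}$ has been found. The seller cannot make many offers just below it while the demand there might be low.
\begin{lemma}
\label{lem:depth}
Assume (H), and let $1\le i\le k$, $j<M$, and $a_i\le h\le a_{i-1}$. If $N_j(I_i)=\op(h^{-2})$ against $\nu_{i-1}$, then $N_{j+1}(I_i)=\op(S/h)$ against $\nu_{i-1}$.
\end{lemma}
\begin{proof}
Lower the demand of $\nu_{i-1}$ to $1/2-h/4$ on all of $I_i$. Since $h\le a_{i-1}$, the result is nonincreasing. It is the demand of an instance $\nu'$ with at most $i+2\le K$ valuations. Comparing with the left endpoint of $I_i$, every price in $I_i$ loses at least $\frac7{32}h-\frac1{32}a_i\ge h/8$ in $\nu'$. Hence $N_{j+1}(I_i)=\op(S/h)$ against $\nu'$. By Lemma~\ref{lem:couple}, the same holds against $\nu_{i-1}$.
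\end{proof}

We now alternate the two lemmas.
\begin{lemma}
\label{lem:chain}
Assume (H), and let $K\ge3$ and $1\le m<M$. There is a random instance with at most $K$ valuations against which $\tau_{m+1}=\op\big(S^{2-d_{K-2}(m)}\big)$.
\end{lemma}
\begin{proof}
Let $n_1,\dots,n_k$ be the nonzero entries of a maximizer for $d_{K-2}(m)$. Define
\[
t_i=n_1+\dots+n_i~,\qquad \beta_i=f(n_1)\cdots f(n_i)~,\qquad a_i=S^{\beta_i-1}~,
\]
with $t_0=0$ and $\beta_0=1$. The $\beta_i$ decrease strictly, so $a_i\le a_{i-1}/2$ for large $T$. We prove by induction on $i$ that the hypothesis of Lemma~\ref{lem:loc} holds for the pair $(i,t_i)$. This is true for $i=0$. Assume it is true for $i-1$, and let
\[
h_s=S^{2^{n_i-s}\beta_i-1}\qquad\text{for } s\in\{1,\dots,n_i\}~.
\]
Since $2\beta_{i-1}=(2^{n_i}+1)\beta_i$, we have
\[
h_1^{-2}=\frac{Sa_i}{a_{i-1}^2}~,\qquad h_{s+1}^{-2}=\frac S{h_s}~,\qquad a_{i-1}\ge h_1\ge\dots\ge h_{n_i}=a_i~.
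\]
Lemma~\ref{lem:loc} gives $N_{t_{i-1}+1}(I_i)=\op(h_1^{-2})$ against $\nu_{i-1}$. Then $n_i-1$ applications of Lemma~\ref{lem:depth} give $N_{t_i}(I_i)=\op(a_i^{-2})$ against $\nu_{i-1}$, which completes the induction. Finally, Lemma~\ref{lem:loc} for the pair $(k,m)$ gives $\tau_{m+1}=\op(S/a_k)=\op(S^{2-\beta_k})$ against $\nu_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If the theorem fails, then (H) holds with $\alpha=\alpha(K,M)$, for which $S^{2-d_{K-2}(M-1)}=T$. For $K\ge3$, Lemma~\ref{lem:chain} with $m=M-1$ gives $\tau_M=\op(T)$. This contradicts $\tau_M=T$.

For $K=2$, let $\nu$ be uniform on $\{1/2,1\}$, let $I=(1/2,1]$, and let $h_j=S^{2^{-j}-1}$. We show by induction that $\tau_j=\op(h_j^{-2})$ against $\nu$, starting from $\tau_0=0$. Let $\nu^\pm$ have the same valuations as $\nu$, and demand $1/2\pm h_j/4$ on $I$. Prices outside $I$ lose at least $h_j/4$ in $\nu^+$, and prices in $I$ lose at least $h_j/4$ in $\nu^-$. Applying Lemma~\ref{lem:couple} once for each sign, the first $j+1$ batches against $\nu$ contain $\op(S/h_j)=\op(h_{j+1}^{-2})$ prices of each kind. This completes the induction. As $h_M^{-2}=T$, we reach the same contradiction.
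\end{proof}

A static seller is at a further disadvantage. A batch that must be short because of one chain of valuations is then also short against every other chain.
\begin{theorem}
\label{th:static}
If $4\le K\le M$, then there exists $\alpha'>\alpha(K,M)$ such that every static $M$-batch seller has regret $\Omega(T^{\alpha'})$ on some instance with at most $K$ valuations. For $K=M=4$ one can take $\alpha'=135/232$, whereas $\alpha(4,4)=135/234$.
\end{theorem}
\begin{proof}
Let $k=K-2\ge2$ and $m=M-1\ge k+1$. By Lemma~\ref{lem:d}, a maximizer $n_1,\dots,n_k$ for $d_k(m)$ has positive entries, and we can order them so that $n_1\ge2$. Define $\beta_i$ and $t_i$ as in the proof of Lemma~\ref{lem:chain}, and let $t=t_{k-1}\ge k$. Lemma~\ref{lem:d} gives $\beta_{k-1}\le d_{k-1}(t)<d_k(t)$. Set
\[
\eta=\min\big\{d_k(t)-\beta_{k-1},\ \beta_k\big\}>0~,\qquad
\beta'=\frac{2\beta_{k-1}+\eta}{2^{n_k}+1}~,\qquad \alpha'=\frac1{2-\beta'}~.
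\]
Then $\eta\le\beta_k<\beta'<\beta_{k-1}$. In particular, $\alpha'>\alpha(K,M)$.

Suppose that (H) holds for static sellers with $\alpha=\alpha'$. As $\tau_{t+1}$ is deterministic, Lemma~\ref{lem:chain} shows that $\tau_{t+1}=o(S^{2-d_k(t)})=o(S^{2-\beta_{k-1}-\eta})$ on every instance. Now use the scales $a_i=S^{\beta_i-1}$ for $i<k$, and $a_k=S^{\beta'-1}$. The induction in the proof of Lemma~\ref{lem:chain} shows that Lemma~\ref{lem:loc} applies to the pair $(k-1,t)$. Its second claim gives, against $\nu_{k-1}$,
\[
N_{t+1}(I_k)=\op\big(S^{2-2\beta_{k-1}-\eta+\beta'}\big)=\op(h_1^{-2})~,\qquad\text{where } h_s=S^{2^{n_k-s}\beta'-1}~.
\]
Here $h_1\le a_{k-1}$, because $2^{n_k-1}\beta'=\beta_{k-1}+(\eta-\beta')/2$. After $n_k-1$ applications of Lemma~\ref{lem:depth} we get $N_m(I_k)=\op(a_k^{-2})$. Lemma~\ref{lem:loc} then gives $\tau_M=\op(S^{2-\beta'})=\op(T)$, a contradiction.

For $K=M=4$ we have $(n_1,n_2)=(2,1)$, $\beta_1=2/5$, and $d_2(2)=4/9$. Hence $\eta=2/45$ and $\beta'=38/135$.
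\end{proof}

\section{Distribution-free upper bounds}
\label{s:upper}
In this section we show that the exponent in Theorem~\ref{th:lower} cannot be increased. Let $m=M-1$ and $S=\lceil T^{\alpha(K,M)}\rceil$. We work with logarithms of prices, so that instances with small revenue need no separate treatment.

The \emph{grid} consists of the log-prices $y_i=-i/S$ for $i\in\{0,\dots,\lceil S\ln S\rceil\}$. The \emph{cell} of $y_i$ is $Y_i=(y_i-1/S,y_i]$. A \emph{grid instance} has at most $K$ valuations, each equal to $0$ or to some $e^{y_i}$. For a grid instance $\nu$ and $y\in\mathbb R$, define
\[
F_\nu(y)=-\ln D_\nu(e^y)\qquad\text{and}\qquad\Delta_\nu(y)=F_\nu(y)-y+\ln r_\nu~,
\]
with $\Delta_\nu\equiv\infty$ if $r_\nu=0$. Both functions take values in $[0,\infty]$, and $F_\nu$ is nondecreasing and constant on each cell. The gap $\Delta_\nu(y)$ is the logarithm of the ratio between $r_\nu$ and the revenue of $e^y$. Hence the loss of $e^y$ is at most $r_\nu\min\{1,\Delta_\nu(y)\}$.

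The \emph{jumps} of $\nu$ are the logarithms of its positive valuations, and $\dist_\nu(y)$ is the distance from $y$ to the nearest jump ($\infty$ if there is none). We write $\clip{t}=\min\{1,\max\{t,1/S\}\}$, and
\[
\hel^2(p,q)=(\sqrt p-\sqrt q)^2+\big(\sqrt{1-p}-\sqrt{1-q}\big)^2
\]
for the squared Hellinger distance between two Bernoulli distributions.

\begin{algorithm2e}[t]
\caption{\label{alg}}
\SetKwInput{kwInit}{Initialization}
\KwIn{horizon $T$, number of batches $M$, bound $K$ on the number of valuations.}
\kwInit{$L\gets5\ln T$, $\cc_0\gets$ the set of all grid instances.}
\For{$j=1$ \textbf{to} $M-1$}{
set $\displaystyle\rho_j(y)\gets\inf_{\nu\in\cc_{j-1}}\frac{S}{\clip{\Delta_\nu(y)}\,\clip{\dist_\nu(y)}}$ for all $y$\label{l:rho}\;
in batch $j$, offer each grid price $e^{y_i}$ for $\big\lceil L\int_{Y_i}\rho_j\big\rceil$ rounds\label{l:post}\;
let $\cc_j$ be the set of $\nu\in\cc_{j-1}$ such that $n_j(U)\,\hel^2\big(\overline D_j(U),D_\nu(U)\big)\le L$ for every set $U$ of consecutive grid prices on which $D_\nu$ is constant\label{l:test}\;
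}
in batch $M$, always offer a grid price $e^{y_i}$ that minimizes $\sup_{\nu\in\cc_{M-1}}\Delta_\nu(y_i)$\label{l:commit}\;
\end{algorithm2e}

Algorithm~\ref{alg} maintains a set $\cc_j$ of plausible instances. It spreads the offers of batch $j$ according to a density $\rho_j\ge S$ (lines~\ref{l:rho}--\ref{l:post}). The factor $\clip{\Delta_\nu}$ keeps the cost of these offers under control, and the factor $\clip{\dist_\nu}$ divides the budget evenly among the scales of distance from a jump. Note that $\rho_j$ is continuous on each cell, being an infimum of uniformly Lipschitz functions there.

After each batch, the instances that disagree with the data are discarded (line~\ref{l:test}). Here $n_j(U)$ is the number of offers of batch $j$ with price in $U$, and $\overline D_j(U)$ is the fraction of them that were accepted. The last batch uses the safest price (line~\ref{l:commit}). The algorithm stops as soon as $T$ offers have been made, and it plays arbitrarily if some $\cc_j$ is empty.

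The analysis rests on the following deterministic statement, which is proven in Appendix~\ref{s:analysis}.
\begin{lemma}
\label{lem:main}
There is a constant $Q_0$ with the following property. Suppose that $m$ batches have been completed, that $\nu^\circ\in\cc_m$, and that $Q=Sr_{\nu^\circ}\ge Q_0$. Then some grid point $y_i$ satisfies $\Delta_\nu(y_i)\lesssim Q^{d_{K-2}(m)-1}$ for all $\nu\in\cc_m$.
\end{lemma}

\begin{theorem}
\label{th:upper}
For all $K,M\ge2$, the regret of Algorithm~\ref{alg} on any instance with at most $K$ valuations satisfies $R_T=\co\big(T^{\alpha(K,M)}\log^2T\big)$.
\end{theorem}
\begin{proof}
Round each valuation down to the nearest grid price, or to $0$ if there is none. This gives a grid instance $\nu^\circ$ with the same demand at every grid price. No valuation moves by more than $1/S$, so the optimal revenue falls by at most $1/S$. Since $T/S\le S$, it suffices to bound the regret on $\nu^\circ$.

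The numbers $n_j(U)$ are fixed before batch $j$ starts, and $\hel^2$ is at most the Kullback--Leibler divergence. By the Chernoff bound, $\nu^\circ$ fails a given test at line~\ref{l:test} with probability at most $2e^{-L}=2T^{-5}$. There are $\co(S^2\ln^2S)$ tests. At a cost of $\co(1)$ in the regret, we may thus assume that $\nu^\circ$ is never discarded.

For $y\in Y_i$ we have $\Delta_{\nu^\circ}(y_i)\le\Delta_{\nu^\circ}(y)$. Hence the sum of the losses in a batch $j\le m$ is at most
\[
\sum_i\Big(1+L\int_{Y_i}\rho_j(y)\clip{\Delta_{\nu^\circ}(y)}\,dy\Big)
\le\sum_i\Big(1+LS\int_{Y_i}\frac{dy}{\clip{\dist_{\nu^\circ}(y)}}\Big)=\co(S\log^2T)~,
\]
where we used that there are at most $K$ jumps and that the cells have total length $\co(\ln S)$.

It remains to consider the last batch, if it is reached. Let $Q=Sr_{\nu^\circ}\le S$ and $d=d_{K-2}(m)$. If $Q<Q_0$, then every price loses at most $Q_0/S$, for a total of at most $Q_0S$. Otherwise, by Lemma~\ref{lem:main}, the price chosen at line~\ref{l:commit} loses $\co(r_{\nu^\circ}Q^{d-1})=\co(Q^d/S)=\co(S^{d-1})$. Since $T\le S^{2-d}$, the total is again $\co(S)$.
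\end{proof}

\section{Conclusions}
\label{s:concl}
We found the minimax regret of batched dynamic pricing, up to a factor $\log^2T$, for every fixed number $K\ge2$ of unknown valuations and every fixed number $M\ge2$ of batches. The distribution-free equivalence with finite-armed bandits persists for two valuations. From three valuations on it fails by a polynomial factor, because rare valuations can be nested below one another and each of them delays the seller.

Several questions remain. What is the exact exponent for static sellers, for which Theorem~\ref{th:static} is only a lower bound? What is the rate when $K$ or $M$ grows with $T$? Finally, we made no attempt to optimize the running time of Algorithm~\ref{alg}. Can the same regret be achieved by a simple and efficient rule?

\appendix

\section{Analysis of the algorithm}
\label{s:analysis}
In this section we prove Lemma~\ref{lem:main}. Let $r=r_{\nu^\circ}$, so that $Q=rS\le S$. Let $k=K-2$ and
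\[
\e_j=Q^{d_k(j)-1}\qquad\text{for } j\in\{0,\dots,m\}~.
\]
Then $\e_0=1$. For $j\ge1$, Lemma~\ref{lem:d} gives $1/Q\le\e_j\le Q^{-1/3}$ and $\e_{j-1}/Q\le\e_j^2$. We assume finitely many times that $Q$ exceeds a constant, and $Q_0$ is the largest of these constants.

The plan is as follows. We first record what it means for two instances to pass the same tests. We then bound the density $\rho_j$ from below, using a recursion that depends only on the distances between consecutive jumps. Finally, we deduce that a slight discount on the optimal price of one plausible instance is nearly optimal for all the others.

\subsection*{Comparing two plausible instances}
Let $1\le j\le m$ and $\nu,\nu'\in\cc_j$. The grid splits into at most $2K+1$ sets $U$ of consecutive prices on which both demands are constant. On each of them, line~\ref{l:test} and the triangle inequality for $\hel$ give $n_j(U)\,\hel^2(D_\nu(U),D_{\nu'}(U))\le4L$. Both demands vanish at prices above $1$, so
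\begin{equation}
\label{eq:pair}
\int_{-\ln S}^{\infty}\rho_j(y)\,\hel^2\big(D_\nu(e^y),D_{\nu'}(e^y)\big)\,dy\le8K+4~.
\end{equation}

A first consequence is that $r_\mu\ge re^{-2}$ for every $\mu\in\cc_1$. Indeed, let $x\in[\ln r,0]$ be an optimal log-price of $\nu^\circ$. If $r_\mu<re^{-2}$, then on $[x-1,x]$ the demand of $\nu^\circ$ is at least $re^{-x}$ and that of $\mu$ is at most $re^{-x-1}$. The squared Hellinger distance is $\gtrsim r$ there, and~\eqref{eq:pair} gives $Q\lesssim1$, which is false for large $Q_0$. It follows that for all $\mu\in\cc_1$
\begin{equation}
\label{eq:good}
\Delta_\mu(y)\le1\quad\Longrightarrow\quad y\ge\ln r-3\quad\text{and}\quad F_\mu(y)\le3-\ln r~,
\end{equation}
because the revenue $e^{y-F_\mu(y)}$ is then at least $re^{-3}$, and $y\le0\le F_\mu(y)$.

From now on, $F$ and $\Delta$ refer to $\nu$, while $F'$ and $\Delta'$ refer to $\nu'$. We write $\Db=\min\{1,\Delta\}$. The jumps of $\nu$ cut the real line into \emph{pieces}, open on the left, on which $F$ is constant. Let $\delta(y)\in[0,\infty]$ be the distance from $y$ to the right end of its piece. The function $\Delta$ is infinite on the last piece. On every other piece it is nonnegative with slope $-1$. Using also that $F$ is nondecreasing, we get
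\begin{equation}
\label{eq:saw}
\dist_\nu(y)\le\delta(y)\le\Delta(y)\qquad\text{and}\qquad\Delta(z)\le\Delta(y)+y-z\quad\text{for } z\le y~.
\end{equation}

Let $v_{\min}$ and $v_{\max}$ be the extreme valuations of $\nu$. Let $W=\min\{1,\ln(v_{\max}/v_{\min})\}$, with $W=1$ if $v_{\min}=0$. A piece is \emph{short} if its length is less than $W/K$, and \emph{long} otherwise. Thus a long piece of length $b$ satisfies $W\le K\min\{1,b\}$. There are at most $k=K-2$ short pieces. To see this, note that there are at most $K-1$ bounded pieces. If there are exactly $K-1$, then $0$ is not a valuation and their lengths add up to at least $W$, so one of them is long.

We say that $y$ is \emph{visible} if $y\ge\ln r-5$ and $\min\{F(y),F'(y)\}\le5-\ln r$. Visible points lie in the range of the integral~\eqref{eq:pair}. By~\eqref{eq:good}, if $\Delta(y)\le1$ or $\Delta'(y)\le1$, then all points of $[y-1,y]$ are visible. At a visible point, let
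\[
u(y)=\min\big\{1,|F(y)-F'(y)|\big\}~.
\]
We claim that, at every visible point,
\begin{equation}
\label{eq:hel}
r\,u(y)^2\lesssim\hel^2\big(D_\nu(e^y),D_{\nu'}(e^y)\big)\,\big(W+\Db(y)+u(y)\big)~.
\end{equation}
This is trivial if the two demands are equal, so let them be $p>q$. Then $p\ge re^{-5}$, $p-q\ge pu/2$, and
\[
\hel^2(p,q)\ge\frac{(p-q)^2}{4p}+\frac{(p-q)^2}{4(1-q)}\ge\frac{(p-q)^2}{4p(1-q)}\ge\frac{p\,u^2}{16(1-q)}~.
\]
Moreover, $1-q\le\min\{1,F\}+u\le W+\Db+u$. The last step is clear if $W=1$ or $\Db=1$. Otherwise $y\le\ln v_{\max}$ and $r_\nu\ge v_{\min}$, so that $F=\Delta+y-\ln r_\nu\le\Delta+W$. This proves~\eqref{eq:hel}. Its last factor is at most $3$, and it is small when all valuations are close together. This gain is the reason why only the $K-2$ short pieces affect the rate.

\subsection*{A recursion for the sampling density}
Let $B\subset(0,1)$ be the set of lengths of the short pieces of $\nu$, so that $|B|\le k$. For $s\in(0,1]$ and $j\ge1$, define
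\[
A_1(s)=\frac1Q~,\qquad
P_j=\max_{b\in B}\min\Big\{\sqrt{bA_j(b)},\ \frac{A_j(b)}b\Big\}~,\qquad
A_{j+1}(s)=\frac1Q\max\Big\{\sqrt{sA_j(s)},\ P_j\Big\}~,
\]
with $P_j=0$ if $B$ is empty. For $s\in(1,\infty]$ let $A_j(s)=A_j(1)$. We will see that $A_j(s)$ controls the inverse density at distance $s$ below a jump.

\begin{lemma}
\label{lem:rec}
For all $j\in\{1,\dots,m\}$ the following hold.
\begin{enumerate}[topsep=2pt,parsep=0pt,itemsep=0pt]
\item $A_j(s)$ is nondecreasing and $A_j(s)/s$ is nonincreasing. Hence $A_j(cs)\le cA_j(s)$ for $c\ge1$.
\item $P_j\le\e_j^2$ and $A_j(1)\le\e_j^2$.
\item $A_j(1)\le QA_{j+1}(s)$ for all $s\ge1/Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We pass to exponents. Write $s=Q^{\beta-1}$ with $\beta\le1$, $A_j(s)/s=Q^{2\eta_j(\beta)-2}$, and $P_j=Q^{\pi_j-2}$. Set $\pi_0=2$. The recursion reads $2\eta_1(\beta)=\pi_0-\beta$ and $2\eta_{j+1}(\beta)=\max\{\eta_j(\beta),\pi_j-\beta\}$, so
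\begin{equation}
\label{eq:eta}
\eta_j(\beta)=\max_{0\le l<j}2^{l-j}(\pi_l-\beta)~.
\end{equation}
All slopes in~\eqref{eq:eta} lie in $[-1/2,0]$, which proves the first claim.

For $j\ge1$, $\pi_j$ is the maximum of $q_j(\beta)=\eta_j(\beta)+\min\{\beta,\eta_j(\beta)\}$ over the exponents $\beta$ of the elements of $B$. We prove by induction on $j$ that $q_j(\beta)\le2d_i(j)$ when $\beta$ is the $i$-th largest of these exponents. Let $l$ be the smallest index attaining the maximum in~\eqref{eq:eta}, and let $n=j-l$ and $\eta=\eta_j(\beta)$. Then $\pi_l=2^n\eta+\beta$, and so
\[
f(n)\,\pi_l=\eta+\frac{(2^n-1)\eta+2\beta}{2^n+1}\ge q_j(\beta)~.
\]
If $l=0$, this gives $q_j(\beta)\le2f(j)\le2d_i(j)$. If $l\ge1$, then $\pi_l=q_l(\beta')$ for the exponent $\beta'$ of some element of $B$. If we had $\beta'\le\beta$, then
\[
\pi_l-\beta\le\eta_l(\beta')+\beta'-\beta\le\eta_l(\beta)~,
\]
and an index smaller than $l$ would attain the maximum in~\eqref{eq:eta}. Hence $\beta'>\beta$ and $i\ge2$. By induction, $q_j(\beta)\le2f(n)d_{i-1}(l)\le2d_i(j)$.

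We conclude that $\pi_l\le2d_k(l)\le2$ for all $l\ge0$. This proves $P_j\le\e_j^2$. It also gives $\pi_l-1\le d_k(l)$, so that $\eta_j(1)\le d_k(j)$ by~\eqref{eq:eta} and Lemma~\ref{lem:d}. This proves $A_j(1)\le\e_j^2$.

Finally, $2(\pi_l-1)\le\pi_l$ implies $2\eta_j(1)\le\eta_j(0)$. Therefore, for $s\ge1/Q$,
\[
A_j(1)=Q^{2\eta_j(1)-2}\le Q^{\eta_j(0)-2}=\sqrt{A_j(1/Q)/Q}\le QA_{j+1}(1/Q)\le QA_{j+1}(s)~.\qedhere
\]
\end{proof}

We use the first claim of Lemma~\ref{lem:rec} without further mention.
\begin{lemma}
\label{lem:density}
For each $j\in\{1,\dots,m\}$ there are constants $C_j,C_j'\ge1$ such that the following hold for all $\nu,\nu'\in\cc_j$.
\begin{enumerate}[topsep=2pt,parsep=0pt,itemsep=2pt]
\item If $\delta(y)\ge C_j/Q$, then
\begin{equation}
\label{eq:density}
\frac1{r\rho_j(y)}\lesssim A_j\big(\delta(y)\big)+\frac{\Db(y)^2}Q~.
\end{equation}
\item Every bounded interval $J$ of visible points with $|J|\ge C_j'/Q$ contains a point $z$ at which
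\begin{equation}
\label{eq:wit}
|J|\,u(z)^2\lesssim\Big(A_j\big(\delta(z)\big)+\frac{\Db(z)^2}Q\Big)\big(W+\Db(z)+u(z)\big)~.
\end{equation}
If in addition $\Db\le8u$ on $J$, then
\begin{equation}
\label{eq:wit2}
|J|\,u(z)^2\lesssim A_j\big(\delta(z)\big)\big(W+u(z)\big)~.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for a given $j$, the first claim implies the second. The points with $\delta<C_j/Q$ have total measure at most $KC_j/Q$, which is at most $|J|/2$ if $C_j'\ge2KC_j$. By~\eqref{eq:pair}, one of the other points of $J$ satisfies $\rho_j\,\hel^2\lesssim1/|J|$. Together with~\eqref{eq:hel} and~\eqref{eq:density}, this gives~\eqref{eq:wit}. If $\Db\le8u$, then the term $\Db^2/Q$ contributes $\co(u^2/Q)$ to the right-hand side. For large $C_j'$ this is absorbed by the left-hand side, and we get~\eqref{eq:wit2}.

We now prove the first claim by induction. For $j=1$ it holds because $r\rho_1\ge Q$. Assume that both claims hold for $j$, and let $C_{j+1}=KC_j'$. Fix $\nu,\nu'\in\cc_j$ and a point $y$ with $s=\delta(y)\ge C_{j+1}/Q$. Let
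\[
G=\clip{\Delta'(y)}\qquad\text{and}\qquad E=\clip{\dist_{\nu'}(y)}~.
\]
By~\eqref{eq:saw} applied to $\nu'$, we have $E\le G$. By line~\ref{l:rho}, it suffices to show that
\begin{equation}
\label{eq:goal}
EG\lesssim QA_{j+1}(s)+\Db(y)^2~.
\end{equation}
This is clear if $G\le8\Db(y)$. So we assume that $s\le\Delta(y)<G/8$. Since $s\ge1/S$, we then have $G\le\Delta'(y)$. For the same reason, if $E>s$ then $E\le\dist_{\nu'}(y)$, and $F'$ is constant on $(y-E,y+E)$.

\paragraph{Step 1.}
Let $w=\max\{E,s\}\le G$. We show that
\begin{equation}
\label{eq:step1}
wG^2\lesssim A_j(w)(W+G)~.
\end{equation}
We have $G\le\Delta'(y)=\Delta(y)+\big(F'(y)-F(y)\big)+\ln(r_{\nu'}/r_\nu)$. Hence one of the last two terms is at least $G/4$.

Suppose that $F'(y)-F(y)\ge G/4$. If $E\le s$, take $J=(y,y+s)$, on which $F$ is constant. If $E>s$, take $J=(y-E,y)$, on which $F'$ is constant. In both cases $|J|=w$. All points of $J$ are visible by~\eqref{eq:good}, and they satisfy $u\ge G/4$, $\Delta\le2G$, and $\delta\le2w$. Since $t\mapsto t^2/(W+t)$ is increasing, \eqref{eq:wit2} gives~\eqref{eq:step1}.

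Suppose instead that $\ln(r_{\nu'}/r_\nu)\ge G/4$. Let $x'$ be an optimal log-price of $\nu'$, so that $F'(x')=x'-\ln r_{\nu'}$. Take $J=(x'-G/8,x')$, whose points are visible and whose length exceeds $s$. For $z\in J$,
\[
F(z)-F'(z)\ge F(z)-F'(x')=\Delta(z)+z-x'+\ln(r_{\nu'}/r_\nu)\ge\Delta(z)+G/8~.
\]
Thus $u\ge\Db\ge\min\{1,\delta\}$ and $u\ge G/8\ge w/8$ on $J$. At the point given by~\eqref{eq:wit2},
\[
G\lesssim\frac{A_j(u)}u\cdot\frac{W+u}u\lesssim\frac{A_j(w)}w\cdot\frac{W+G}G~,
\]
which is again~\eqref{eq:step1}.

\paragraph{Step 2.}
If $E\le4s$, then $w\le4s$ and~\eqref{eq:step1} gives $(EG)^2\le w^2G^2\lesssim sA_j(s)$. This implies~\eqref{eq:goal}. So we assume that $E>4s$.

Since $y+s$ is a jump of $\nu$, the interval $(y+s,y+E)$ meets at most $K$ pieces. One of them meets it in an interval $J$ of length at least $E/(2K)\ge C_j'/Q$. Let $b\ge E/(2K)$ be the length of this piece, and let $F(y)+\chi$ be the value of $F$ on it. Both $b$ and $\chi$ may be infinite. The piece lies to the right of $y$, so $\Delta\le\Delta(y)+\chi$ on it. By~\eqref{eq:saw}, also $b\le\Delta(y)+\chi$. Setting $h=\max\{G,\min\{1,\chi\}\}$, we obtain $\min\{1,b\}\le2h$, and $\Db\le2h$ on $J$. We claim that
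\begin{equation}
\label{eq:step2}
Eh^2\lesssim A_j(b)(W+h)~.
\end{equation}
If $h=G$, this follows from~\eqref{eq:step1}, because $w=E\le2Kb$. Otherwise $G<h\le\chi$, and there are two cases.
\begin{itemize}[topsep=2pt,parsep=0pt,itemsep=2pt]
\item If $F'(y)\ge F(y)+h/2$, then on $(y-E,y)$ we have $u\ge h/2$, $\Delta\le2h$, and $\delta\le2E\le4Kb$. We apply~\eqref{eq:wit2} to this interval.
\item If $F'(y)<F(y)+h/2$, then on $J$ we have $F'=F'(y)$, $u\ge h/2$, and $\delta\le b$. The points of $J$ are visible by~\eqref{eq:good}, because $F'\le F(y)+1/2$ there. We apply~\eqref{eq:wit2} to $J$.
\end{itemize}
In both cases we get~\eqref{eq:step2}.

\paragraph{Step 3.}
If the piece is long, then $W\le2Kh$. By~\eqref{eq:step2} and the third claim of Lemma~\ref{lem:rec},
\[
EG\le Eh\lesssim A_j(1)\le QA_{j+1}(s)~.
\]
If the piece is short, then $b\in B$ and $E\lesssim b\lesssim h$. From $Eh^2\lesssim A_j(b)$ we get both $Eh\lesssim A_j(b)/b$ and $(Eh)^2\lesssim bA_j(b)$. Hence $EG\le Eh\lesssim P_j\le QA_{j+1}(s)$. This proves~\eqref{eq:goal}.
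\end{proof}

\subsection*{A price that suits all plausible instances}
\begin{lemma}
\label{lem:common}
For each $j\in\{1,\dots,m\}$ there is a constant $c_j\ge1$ such that, for all $\nu,\nu'\in\cc_j$ and every optimal log-price $x'$ of $\nu'$,
\[
\Delta_\nu(x'-c_j\e_j)\le3c_j\e_j~.
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Let $\omega=1$ if $j=1$, and $\omega=2c_{j-1}\e_{j-1}$ otherwise. For large $Q_0$ we have $\omega\le1$, so all points of $[x'-\omega,x']$ are visible. Moreover,
\begin{equation}
\label{eq:window}
\rho_j\gtrsim S/\e_{j-1}^2\qquad\text{on }[x'-\omega,\,x'-\omega/2]~.
\end{equation}
For $j=1$ this holds because $\e_0=1$. For $j\ge2$, the induction hypothesis and~\eqref{eq:saw} give $\dist_\mu\le\Delta_\mu\le4c_{j-1}\e_{j-1}$ on this interval for all $\mu\in\cc_{j-1}$. Since $\e_{j-1}\ge1/S$, \eqref{eq:window} follows from line~\ref{l:rho}.

The main step is to find a constant $\kappa\ge1$ such that, for all $t\in(0,1]$,
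\begin{equation}
\label{eq:core}
\ln(r_\nu/r_{\nu'})\le t\quad\text{and}\quad F(x'-t)\ge F'(x')+t\qquad\Longrightarrow\qquad t<\kappa\e_j~.
\end{equation}
Take such a $t$. Since $\e_j\ge1/Q$, we may assume that $t\ge KC_j'/Q$. Let
\[
v=\inf\{z:F(z)\ge F'(x')+t\}\qquad\text{and}\qquad w=x'-v\in[t,\infty]~.
\]
On $(v,x']$ we have $F-F'\ge t$. If $w>\omega$, then~\eqref{eq:pair}, \eqref{eq:hel}, and~\eqref{eq:window} give $\omega Qt^2/\e_{j-1}^2\lesssim1$. Hence $t^2\lesssim\e_{j-1}/Q\le\e_j^2$, as required.

Assume now that $w\le\omega$. Then $v$ is a jump of $\nu$, and some piece meets $(v,x')$ in an interval $J$ of length at least $w/K$. Let $b\ge w/K$ be the length of this piece, and let $F'(x')+\chi$ be the value of $F$ on it, so that $\chi\ge t$. Every point $z$ of the piece lies to the right of $v$, and therefore
\[
\Delta(z)=\chi+(x'-z)+\ln(r_\nu/r_{\nu'})\le\chi+2w~.
\]
By~\eqref{eq:saw}, also $b\le\chi+2w$. Let $z\in J$ be the point given by~\eqref{eq:wit}. Write $u=u(z)\ge\min\{1,\chi\}\ge t$ and $g=\max\{u,w\}$. Then $\Db(z)\le3g$ and $\min\{1,b\}\le3g$, so
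\[
wu^2\lesssim\big(A_j(b)+g^2/Q\big)(W+g)~.
\]
If $A_j(b)\le g^2/Q$, then $wu^2\lesssim g^2/Q$. When $g=u$ this gives $t\le w\lesssim1/Q\le\e_j$. When $g=w$ it gives $t^2\le u^2\lesssim\omega/Q\lesssim\e_j^2$.

If instead $A_j(b)>g^2/Q$, we use $wu^2\ge\min\{u,w\}^2g\ge t^2g$ to get
\[
t^2g\lesssim A_j(b)(W+g)~.
\]
When the piece is long, $W\lesssim g$ and so $t^2\lesssim A_j(1)$. When it is short, $b\in B$ and $t\le w\lesssim b\lesssim g$, and so $t^2\lesssim\min\{b^2,A_j(b)/b\}\le P_j$. In both cases Lemma~\ref{lem:rec} gives $t\lesssim\e_j$. This proves~\eqref{eq:core}.

Let $c_j=2\kappa$, and let $Q_0$ be large enough that $c_j\e_j\le1$. Suppose that $\ln(r_{\nu'}/r_\nu)\ge c_j\e_j$, and take $t=\kappa\e_j$. From $\Delta(x'-t)\ge0$ we get
\[
F(x'-t)\ge x'-t-\ln r_\nu=F'(x')-t+\ln(r_{\nu'}/r_\nu)\ge F'(x')+t~,
\]
which contradicts~\eqref{eq:core}. The same argument applies with $\nu$ and $\nu'$ exchanged, so $|\ln(r_\nu/r_{\nu'})|<c_j\e_j$. Now take $t=c_j\e_j$. By~\eqref{eq:core} we must have $F(x'-t)<F'(x')+t$, and therefore
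\[
\Delta(x'-t)<2t+\ln(r_\nu/r_{\nu'})\le3t~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Apply Lemma~\ref{lem:common} with $j=m$ and $\nu'=\nu^\circ$. The point $y=x'-c_m\e_m$ lies in $[\ln r-1,0]$, so it belongs to some cell $Y_i$. For every $\nu\in\cc_m$ we have $\Delta_\nu(y_i)\le\Delta_\nu(y)\le3c_m\e_m$.
\end{proof}

\end{document}
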